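\documentclass[reqno, 12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks[4]

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ii}{\mathbb{I}}
\newcommand{\ve}{\varepsilon}
\def\beq{\begin{equation}}
\def\deq{\end{equation}}

\begin{document}
\title[MDP for the chi-square statistic under adaptive sampling]
{How much adaptive sampling can the moderate deviation principle for the chi-square statistic bear?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Pearson statistic on $m_n$ cells when each observation follows a given distribution with probability $1-\delta_n\ge1/2$, and otherwise a distribution chosen from the past. At speeds $\log n\ll b_n^2\ll\min(m_n,np_{min})$, we find the necessary and sufficient condition for the moderate deviation principle to hold for all such schemes. For equiprobable cells it is $\delta_n\log(m_n/b_n^2)=o(b_n/\sqrt{m_n})$, while the upper bound for the right tail survives if and only if $\delta_n=o(b_n/\sqrt{m_n})$. When a positive fraction of the cells are nearly as small as the smallest one, we compute the extremal exponents at the first threshold.
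\end{abstract}

\keywords{Pearson chi-square statistic, moderate deviation principle, adaptive sampling.}
\subjclass[2020]{60F10, 60G42, 62G20}
\maketitle

\section{Introduction}
Since the work of Pearson \cite{Pearson}, the chi-square statistic has been the usual way to compare observed counts with expected ones. When the data are collected adaptively, the law of the next observation depends on the past, and the expected counts become random. Adaptive sampling is among the motivations that Yu and Miao \cite{YM} give for their moderate deviation principle on a growing alphabet, but their theorem concerns independent and identically distributed (i.i.d.) observations. We ask how far this assumption can be relaxed.

For every $n\ge1$, let $\{p_n(i),1\le i\le m_n\}$ be a distribution with $p_{min}:=\min_ip_n(i)>0$. Let $\{X_{k,n},1\le k\le n\}$ take values in $\{1,\dots,m_n\}$ and be adapted to a filtration $\{\FF_{k,n},0\le k\le n\}$, where $\FF_{0,n}$ may carry an external randomization. Put
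$$
q_{k,n}(i)=\pp(X_{k,n}=i\,|\,\FF_{k-1,n}).
$$
We call this row a \emph{$\delta_n$-adaptive scheme} if
$$
q_{k,n}(i)\ge(1-\delta_n)p_n(i)\quad\text{for all }k\text{ and }i.
$$
Thus at each step a mass $\delta_n$ may be placed anywhere in the light of the past. The Pearson statistic of the scheme is
\beq\label{chi}
\chi_n^2=\sum_{i=1}^{m_n}\frac{(N_n(i)-T_n(i))^2}{T_n(i)},\quad
N_n(i)=\sum_{k=1}^n\ii\{X_{k,n}=i\},\quad T_n(i)=\sum_{k=1}^nq_{k,n}(i).
\deq
The expected counts $T_n(i)$ are computed from the true conditional probabilities, so the model is correctly specified. For $\delta_n=0$ we recover the classical statistic.

For i.i.d. observations and $m_n\to\infty$, limit laws of $\chi_n^2$ were obtained by Holst \cite{Holst}, Morris \cite{Morris}, and Rempa{\l}a and Weso{\l}owski \cite{RW}. Kallenberg \cite{Ka} and Mirakhmedov \cite{Mi} studied its moderate and large deviations. Yu and Miao \cite{YM} used a martingale decomposition to show that, for nonuniform $p_n$ and every $r>0$,
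\beq\label{ym}
\lim_{n\to\infty}\frac1{b_n^2}\log\pp\left(\frac{\chi_n^2-\ee\chi_n^2}{b_n\sqrt{2m_n}}>r\right)=-\frac{r^2}2,
\deq
provided that $b_n^2/\log n$, $m_n/b_n^2$ and $nm_np_{min}^2/b_n^4$ tend to infinity.

For adaptive data, Seillier-Moiseiwitsch and Dawid \cite{SD} gave martingale tests which compare counts with sums of sequential forecasts. Lai and Wei \cite{LW} showed that, in fixed dimension, the usual normal theory survives when the design is asymptotically deterministic. Yagouti, Degenne and Kaufmann \cite{YDK} obtained the chi-square limit of a Pearson statistic in response-adaptive experiments with a fixed number of treatments. In our model, when the alphabet and the distribution are fixed, the martingale central limit theorem gives the chi-square limit as soon as $\delta_n\to0$. Without such stability, optional stopping can inflate a squared standardized residual by an iterated logarithm; see Anscombe \cite{An} and Shin, Ramdas and Rinaldo \cite{SRR}. Kaufmann and Koolen \cite{KK} bounded sums of such terms over many arms under any sampling rule. Their bounds lose at least a constant per arm, so they do not reach the scale $b_n\sqrt{m_n}=o(m_n)$ of (\ref{ym}). We know of no earlier result at this scale for adaptive schemes.

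Our aim is to locate exactly where (\ref{ym}) breaks down. For $\log n\ll b_n^2\ll\min(m_n,np_{min})$, $\delta_n\le1/2$ and arbitrary $p_n$, we give a necessary and sufficient condition for (\ref{ym}) to hold for all $\delta_n$-adaptive schemes. It involves two quantities, one of entropy type and one of iterated logarithm type, and each comes from an explicit scheme. Under a regularity condition on the smallest cells we also find the extremal exponents at the threshold. Finally, we show that a rotated version of the statistic is insensitive to adaptivity when $1\ll b_n^2\ll m_n$ and all conditional probabilities are much larger than $b_n^2/n$.

\section{Main results}
Except in Theorem \ref{thm4}, we assume throughout that $0\le\delta_n\le1/2$ and
\beq\label{con}
\frac{b_n^2}{\log n}\to\infty,\qquad\frac{m_n}{b_n^2}\to\infty,\qquad\frac{np_{min}}{b_n^2}\to\infty.
\deq
Since $m_np_{min}\le1$, the conditions of \cite{YM} imply (\ref{con}). Put
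$$
a_n=b_n\sqrt{2m_n},\qquad S_n=\frac{\chi_n^2-m_n}{a_n}.
$$
A sequence of random variables \emph{satisfies the MDP} if it satisfies the large deviation principle with speed $b_n^2$ and rate function $x^2/2$.

The functions $h(w)=w\log(e/w)$ on $[0,1]$ and $g(x)=\log\log(e+x)$ on $[0,\infty)$ are concave and increasing, and vanish at $0$. Moreover $\min(x,1)/4\le g(x)\le x$. Define
\begin{align*}
L_n&=\max\Big\{\sum_{i=1}^{m_n}h(w_i):\ 0\le w_i\le1,\ \sum_{i=1}^{m_n}p_n(i)w_i\le\delta_n\Big\},\\
U_n&=\max\Big\{\sum_{i=1}^{m_n}g(x_i):\ x_i\ge0,\ \sum_{i=1}^{m_n}p_n(i)x_i\le\delta_n\Big\}.
\end{align*}
As Lemma \ref{lem6} will show, a scheme can lower the mean of $\chi_n^2$ by a multiple of $L_n$, or raise it by a multiple of $U_n$, up to $O(\log n)$.

\begin{thm}\label{thm1}
Under (\ref{con}), the following statements are equivalent.
\begin{itemize}
\item[(a)] $L_n+U_n=o(b_n\sqrt{m_n})$.
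\item[(b)] For every sequence of $\delta_n$-adaptive schemes, $S_n$ satisfies the MDP.
\item[(c)] For every sequence of $\delta_n$-adaptive schemes, (\ref{ym}) holds for all $r>0$.
\end{itemize}
\end{thm}

The level of the chi-square test depends only on the upper bound for the right tail. This bound requires less.

\begin{thm}\label{thm2}
Under (\ref{con}), the inequality
$$
\limsup_{n\to\infty}\frac1{b_n^2}\log\pp(S_n>r)\le-\frac{r^2}2
$$
holds for all $r>0$ and every sequence of $\delta_n$-adaptive schemes if and only if $U_n=o(b_n\sqrt{m_n})$.
\end{thm}

\begin{rem}\label{rem1}
The conditions of Theorems \ref{thm1} and \ref{thm2} are implied, respectively, by
\beq\label{simple}
\delta_n\log\frac{m_n}{b_n^2}=o(p_{min}b_n\sqrt{m_n})\qquad\text{and}\qquad\delta_n=o(p_{min}b_n\sqrt{m_n}).
\deq
They are equivalent to these if
\beq\label{reg}
\liminf_{n\to\infty}\frac{\#\{i:p_n(i)\le(1+\ve)p_{min}\}}{m_n}>0\quad\text{for every }\ve>0.
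\deq
To see this, put $y=\delta_n/(m_np_{min})$. Then $U_n\le m_ny$, and $L_n\le m_nh(y\wedge1)$ by Jensen's inequality. Under (\ref{reg}), giving the weight $w=(y/2)\wedge1$ to each cell with $p_n(i)\le2p_{min}$ shows that $U_n\ge cm_nw$ and $L_n\ge cm_nh(w)$. It remains to note that, as $t=b_n/\sqrt{m_n}\to0$, we have $h(y\wedge1)=o(t)$ if and only if $y=o(t/\log(1/t))$.
\end{rem}

The next theorem describes the first threshold in (\ref{simple}), with the exact constant.

\begin{thm}\label{thm3}
Assume (\ref{con}), (\ref{reg}) and
$$
\frac{\delta_n\log(m_n/b_n^2)}{2p_{min}b_n\sqrt{2m_n}}\to\theta\in(0,\infty).
$$
Then for every $r>0$,
\begin{align*}
\lim_{n\to\infty}\frac1{b_n^2}\log\inf\pp(S_n>r)&=-\frac{(r+\theta)^2}2,\\
\lim_{n\to\infty}\frac1{b_n^2}\log\sup\pp(S_n<-r)&=-\frac{(r-\theta)_+^2}2,
\end{align*}
where the infimum and the supremum are taken over all $\delta_n$-adaptive schemes.
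\end{thm}

\begin{rem}
The schemes which approach these values satisfy $\max_{k,i}|q_{k,n}(i)/p_n(i)-1|\to0$ surely. Hence stability of the design, even uniformly in time and over the cells, does not preserve the MDP. We do not determine the corresponding constant at the threshold of Theorem \ref{thm2}.
\end{rem}

The failure can be repaired by changing the statistic. We standardize each observation separately, as in \cite{Ha}, and apply to it the reflection of Khmaladze \cite{Kh}. Let $\mathbf e=m_n^{-1/2}(1,\dots,1)$. Let $H_{k,n}$ be the reflection of $\rr^{m_n}$ which exchanges the unit vectors $(\sqrt{q_{k,n}(i)})_i$ and $\mathbf e$, or the identity if they coincide. Define
$$
\widetilde\chi_n^2=\frac1n\left|\sum_{k=1}^nH_{k,n}\left(\frac{\ii\{X_{k,n}=i\}-q_{k,n}(i)}{\sqrt{q_{k,n}(i)}}\right)_{1\le i\le m_n}\right|^2.
$$
For i.i.d. observations $H_{k,n}$ does not depend on $k$, and so $\widetilde\chi_n^2=\chi_n^2$.

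\begin{thm}\label{thm4}
Suppose that $q_{k,n}(i)\ge\pi_n$ for all $k,i$, where $\pi_n$ is nonrandom, and that $b_n\to\infty$, $m_n/b_n^2\to\infty$ and $n\pi_n/b_n^2\to\infty$. Then $(\widetilde\chi_n^2-m_n)/a_n$ satisfies the MDP.
\end{thm}

\begin{exa}
Let $p_n(i)$ be proportional to $i^{-\alpha}$, where $\alpha\ge0$, and assume (\ref{con}). Then (\ref{reg}) holds. The MDP is valid for all $\delta_n$-adaptive schemes if and only if
$$
\delta_n\log\frac{m_n}{b_n^2}=
\begin{cases}
o(b_nm_n^{-1/2}),&0\le\alpha<1,\\
o(b_nm_n^{-1/2}/\log m_n),&\alpha=1,\\
o(b_nm_n^{1/2-\alpha}),&\alpha>1.
\end{cases}
$$
\end{exa}

\begin{exa}
Take $m_n=\lceil\sqrt n\rceil$ equiprobable cells, $b_n=\log n$ and $\delta_n=c/\sqrt{m_n}$ with $c>0$. Theorem \ref{thm3} applies with $\theta=c/(4\sqrt2)$. The upper bound of Theorem \ref{thm2} holds for all schemes, but the MDP does not. Thus $L_n$ cannot be dropped from Theorem \ref{thm1}.
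\end{exa}

\begin{exa}
Take $m_n=\lceil n^{1/4}\rceil$, $b_n=\log n$ and $\delta_n=n^{-1/4}$. Let $s_n=\lceil b_n\sqrt{m_n/\log\log n}\rceil$ cells have probability $n^{-1/2}$, and let the others be equiprobable. Then $L_n\le s_n+m_nh(2\delta_n)=o(a_n)$, while
$$
U_n\ge s_ng(n^{1/4}/s_n)\sim s_n\log\log n\gg a_n.
$$
Thus $U_n$ cannot be dropped either.
\end{exa}

\section{Proofs of main results}
We omit the index $n$ where possible, write $p_i=p_n(i)$, and take $n$ large. Events $A_n$ are called \emph{negligible} if $b^{-2}\log\pp(A_n)\to-\infty$. We write $\zeta_n=o_e(c_n)$ if $\{|\zeta_n|>\ve c_n\}$ is negligible for every $\ve>0$. Adding a term $o_e(1)$ does not affect the MDP \cite[Theorem 4.2.13]{DZ}. We begin with two known inequalities.

\begin{lem}\label{lem1} $($Freedman \cite{Fr}$)$
Let $G_k$ be a martingale with $G_0=0$, increments bounded by $c$, and predictable variation $\langle G\rangle_k$. Then for $x,v>0$,
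$$
\pp\Big(\max_{k\le n}|G_k|\ge x,\ \langle G\rangle_n\le v\Big)\le2\exp\Big(-\frac{x^2}{2(v+cx)}\Big).
$$
\end{lem}

\begin{lem}\label{lem2} $($Slud \cite{Sl}$)$
Let $B$ be binomial with parameters $k$ and $q\le1/4$, and let $\Phi$ be the standard normal distribution function. For integers $kq\le j\le k$ we have $\pp(B\ge j)\ge1-\Phi\big((j-kq)/\sqrt{kq(1-q)}\big)$. In particular, if $kq\ge1$ and $0\le z\le\sqrt{kq}$, then
$$
\pp\big(B\ge kq+z\sqrt{kq}\big)\ge1-\Phi\Big(\frac{z+1}{\sqrt{1-q}}\Big).
$$
\end{lem}

The next lemma follows the martingale approach of \cite{YM}. Its last step is a simple case of Puhalskii's theorem \cite{Puh}, which we prove directly.

\begin{lem}\label{lem3}
Let $b$, $m/b^2$ and $\lambda/b^2$ tend to infinity. Let $Z_k=\zeta_1+\dots+\zeta_k$ be a martingale in $\rr^m$ with $|\zeta_k|^2\le2/\lambda$. Put $\Sigma_k=\ee(\zeta_k\zeta_k^{\top}|\FF_{k-1})$ and $A_k=\sum_{l\le k}\operatorname{tr}\Sigma_l$. Suppose that $\max_k|A_k-km/n|$ is bounded by a nonrandom $o(a_n)$, and that
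$$
D:=\sum_{k=1}^n\Big|Z_{k-1}^{\top}\Sigma_kZ_{k-1}-\frac1n|Z_{k-1}|^2\Big|=o_e(m).
$$
Then $(|Z_n|^2-m)/a_n$ satisfies the MDP.
\end{lem}

\begin{proof}
We have $|Z_k|^2=A_k+G_k$, where $G$ is the martingale with increments
$$
y_k=2Z_{k-1}^{\top}\zeta_k+(|\zeta_k|^2-\operatorname{tr}\Sigma_k),\qquad|y_k|\le c_k:=2\sqrt{2/\lambda}\,|Z_{k-1}|+2/\lambda.
$$
Put $V_k=\sum_{l\le k}Z_{l-1}^{\top}\Sigma_lZ_{l-1}$. By Minkowski's inequality,
$$
\big|\langle G\rangle_k^{1/2}-2V_k^{1/2}\big|\le(2A_n/\lambda)^{1/2}=o(\sqrt m).
$$
Let $\tau$ be the first $k$ with $|Z_k|^2>2m$, or $n$ if there is none. For $k\le\tau$ we have $c_k\le C\sqrt{m/\lambda}$. Since $V_\tau\le2m+D$, we have $\langle G\rangle_\tau\le13m$ outside a negligible event. As $\min(m,\sqrt{m\lambda})/b^2\to\infty$, Lemma \ref{lem1} gives $\max_{k\le\tau}|G_k|=o_e(m)$. Hence $|Z_\tau|^2\le2m$ and $\tau=n$ outside a negligible event, and $\max_k\big||Z_k|^2-km/n\big|=o_e(m)$. It follows that
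$$
\langle G\rangle_n=2m+o_e(m),\qquad\max_kc_k=o_e(\sqrt m/b).
$$

Choose $\ve_n\to0$ so slowly that
$$
B=\Big\{\max_kc_k>\ve_n\sqrt m/b\Big\}\cup\{|\langle G\rangle_n-2m|>2m\ve_n\}
$$
is negligible. Stop $G$ just before the first $k$ with $c_k>\ve_n\sqrt m/b$ or $\langle G\rangle_k>2m(1+\ve_n)$. Both quantities are predictable, and $G_n$ changes only on $B$. Fix $t\in\rr$ and put $s=tb/\sqrt{2m}$. For the stopped martingale $|sy_k|\le|t|\ve_n$, so
$$
0\le\Psi:=\sum_k\log\ee(e^{sy_k}|\FF_{k-1})=(1+o(1))s^2\langle G\rangle_n/2
$$
uniformly. The identity $\ee e^{sG_n-\Psi}=1$ yields $\ee e^{sG_n}\le e^{(t^2/2+o(1))b^2}$ and
$$
1\le e^{-(t^2/2-o(1))b^2}\,\ee e^{sG_n}+\big(\ee e^{2sG_n}\,\pp(B)\big)^{1/2}.
$$
The last term tends to $0$. Thus $b^{-2}\log\ee e^{sG_n}\to t^2/2$, and the G\"artner--Ellis theorem completes the proof.
\end{proof}

From now on we consider a sequence of $\delta$-adaptive schemes under (\ref{con}). Put
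$$
f_i=(1-\delta)p_i,\quad\lambda_i=nf_i,\quad\lambda=\min_i\lambda_i,\quad\xi_k(i)=\ii\{X_k=i\}-q_k(i),
$$
$$
M_k(i)=\sum_{l\le k}\xi_l(i),\quad\rho_k(i)=q_k(i)-f_i,\quad\Delta_k(i)=\frac1{\lambda_i}\sum_{l\le k}\rho_l(i),\quad d_i=\Delta_n(i).
$$
A scheme amounts to a predictable choice of $\rho_k(i)\ge0$ with $\sum_i\rho_k(i)=\delta$. We have $T_n(i)=\lambda_i(1+d_i)$ and $\sum_ip_id_i\le2\delta$. With $v_i=d_i\wedge1$, concavity gives
\beq\label{budget}
\sum_ig(d_i)\le2U_n,\qquad\sum_iv_i\le8U_n,\qquad\sum_iv_i\le2L_n.
\deq
Note that $m\le n$, so $\log m=o(b^2)$. We fix a sequence $u_n$ with $u_n/b^2\to\infty$, $u_n=o(a_n)$ and $u_n=o(\lambda)$.

Given $\FF_{k-1}$-measurable switches $\kappa_k(i)\in\{0,1\}$, define
$$
M_k^\kappa(i)=\sum_{l\le k}\kappa_l(i)\xi_l(i),\qquad T_k^\kappa(i)=\sum_{l\le k}\kappa_l(i)q_l(i).
$$
With $\phi(x)=e^x-1-x$, put
$$
\Lambda_k(i)=\int_\rr\frac{\exp\big(xM_k^\kappa(i)-\phi(x)T_k^\kappa(i)\big)}{4|x|\big(1+|\log(|x|\sqrt{\lambda_i})|\big)^2}\,dx,\qquad Y_i=\max_{0\le k\le n}\log\Lambda_k(i).
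$$
The mixing measure has total mass one, so $\Lambda_0(i)=1$ and $Y_i\ge0$. Such mixtures go back to Robbins \cite{Ro}. Multiplying them over the cells is the idea of \cite{KK}, and a related comparison with independent exponential variables was used in \cite{MCP}.

\begin{lem}\label{lem4}
Each of the following holds outside a negligible event.
\begin{itemize}
\item[(i)] If $\kappa_l\equiv0$ for $l\le k_0$ and $\beta_i\in[0,1]$ are $\FF_{k_0}$-measurable, then $\sum_i\beta_i\log\Lambda_n(i)\le u_n$.
\item[(ii)] For nonrandom $y_i\ge0$, we have $\sum_i(Y_i-y_i)_+\le2\sum_ie^{-y_i}+2u_n$.
\item[(iii)] Fix $\eta\in(0,1/10]$. For all $i$, $k$ and $V\ge\max(T_k^\kappa(i),\eta\lambda_i)$,
$$
\frac{M_k^\kappa(i)^2}V\le\frac2{1-4\eta}\log\Lambda_k(i)+C_\eta\big(1+g(V/\lambda_i)\big).
$$
\end{itemize}
\end{lem}

\begin{proof}
For real $x_1,\dots,x_m$, put $w=\sum_iq_k(i)(e^{\kappa_k(i)x_i}-1)$. Then
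$$
\ee\Big(\exp\sum_i\kappa_k(i)\big(x_i\xi_k(i)-\phi(x_i)q_k(i)\big)\Big|\FF_{k-1}\Big)=(1+w)e^{-w}\le1.
$$
By integration, $\prod_{i\in I}\Lambda_k(i)$ is a supermartingale for every set $I$ of cells. The product $\prod_i\Lambda_n(i)^{\beta_i}$ is at most $\prod_i(1-\beta_i+\beta_i\Lambda_n(i))$, which is a convex combination of the products $\prod_{i\in I}\Lambda_n(i)$. Conditioning on $\FF_{k_0}$ shows that its mean is at most one, and Markov's inequality gives (i).

Switch each cell $i$ off once $\log\Lambda_k(i)$ reaches a level $x_i\ge0$. The new switches are again predictable, so
\beq\label{orth}
\pp(Y_i\ge x_i\text{ for all }i\in I)\le\exp\Big(-\sum_{i\in I}x_i\Big).
\deq
Write $e^{(Y_i-y_i)_+/2}=1+\frac12\int_{y_i}^\infty e^{(x-y_i)/2}\ii\{Y_i\ge x\}dx$ and expand the product over $i$. By (\ref{orth}),
$$
\ee\exp\Big(\frac12\sum_i(Y_i-y_i)_+\Big)\le\prod_i(1+e^{-y_i}),
$$
which gives (ii).

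For (iii) we may assume $\max_iY_i\le u_n$, since by (\ref{orth}) this fails with probability at most $me^{-u_n}$. Put $M=M_k^\kappa(i)$ and
$$
z=\max\big(1,\min(|M|/\sqrt V,\eta\sqrt V)\big).
$$
Then $z\le\eta\sqrt V$, because $\eta^3\lambda\ge1$. Restrict the integral defining $\Lambda_k(i)$ to those $x$ which have the sign of $M$ (positive if $M=0$) and satisfy $(1-\eta)z\le|x|\sqrt V\le z$. There $|x|\le\eta$, so $\phi(x)\le(1+\eta)x^2/2$, and also $xM\ge(1-\eta)z^2-1$. Hence the exponent is at least $(1-3\eta)z^2/2-1$. The mixing measure of this interval is at least
$$
\frac{\eta}{4\big(2+|\log(z\sqrt{\lambda_i/V})|\big)^2}\ge\frac{c_\eta}{z^2\log^2(e+V/\lambda_i)}.
$$
Therefore
$$
\log\Lambda_k(i)\ge(1-4\eta)z^2/2-2g(V/\lambda_i)-C_\eta.
$$
If $|M|>\eta V$, then $z^2=\eta^2V$. Since $g(V/\lambda_i)\le V/\lambda$, the right side is then at least $\eta^3\lambda/4-C_\eta>u_n$, which is excluded. So $z\ge|M|/\sqrt V$, and (iii) follows.
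\end{proof}

We now freeze each cell before it receives too much extra mass. Fix $\eta\in(0,1/10]$ and put
$$
\kappa_k(i)=\ii\{\Delta_k(i)\le\eta\},\qquad Z_k(i)=\frac{M_k^\kappa(i)}{\sqrt{\lambda_i}},\qquad J=\{i:d_i>\eta\},
$$
$$
S_n^0=\frac{|Z_n|^2-m}{a_n},\qquad W=\sum_iv_iZ_n(i)^2.
$$
Below, $Y_i$ refers to these switches. Note that $\sum_k\kappa_k(i)\rho_k(i)/\lambda_i\le\min(\eta,v_i)$, whence $T_k^\kappa(i)\le\lambda_i(k/n+\eta)$. By Lemma \ref{lem4}(iii), outside a negligible event,
\beq\label{zy}
Z_k(i)^2\le\Big(\frac kn+\eta\Big)\Big(\frac{2Y_i}{1-4\eta}+C_\eta\Big)\quad\text{for all }k,i.
\deq

\begin{lem}\label{lem5}
If $U_n=o(a_n)$, then $S_n^0$ satisfies the MDP and
\beq\label{sand}
S_n^0-(1+\eta)\frac W{a_n}-o_e(1)\le S_n\le S_n^0+o_e(1).
\deq
Moreover, $W\le C_\eta(L_n+u_n)$ outside a negligible event.
\end{lem}

\begin{proof}
Put $M'(i)=M_n^{1-\kappa}(i)$, which vanishes for $i\notin J$, and $R=\sum_{i\in J}M'(i)^2/T_n(i)$. The $i$th term of $\chi_n^2$ equals $(Z+Z')^2/(1+d_i)$, where $Z=Z_n(i)$ and $Z'=M'(i)/\sqrt{\lambda_i}$. For $i\notin J$ it lies between $(1-v_i)Z^2$ and $Z^2$. For $i\in J$ we use
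$$
(1-\eta^2)Z^2-\eta^{-2}Z'^2\le(Z+Z')^2\le(1+\eta)Z^2+\eta^{-2}Z'^2
$$
together with $1+\eta\le1+d_i$ and $(1-\eta^2)/(1+d_i)\ge1-(1+\eta)v_i$. This gives
$$
|Z_n|^2-(1+\eta)W-\eta^{-2}R\le\chi_n^2\le|Z_n|^2+\eta^{-2}R.
$$
Apply Lemma \ref{lem4} to the switches $1-\kappa$, whose mixtures equal $1$ for $i\notin J$. By part (iii) with $V=T_n(i)$, part (i) with $\beta_i=1$, and (\ref{budget}), outside a negligible event
$$
R\le4u_n+C_\eta\sum_{i\in J}\big(1+g(1+d_i)\big)\le C_\eta'(u_n+U_n)=o(a_n).
$$
This proves (\ref{sand}).

Next we bound $\Gamma:=\sum_iv_i\max_kZ_k(i)^2\ge W$. If $\delta=0$, then $\Gamma=0$. Otherwise choose $t>0$ with $\sum_ip_ie^{-tp_i}=\delta$. The weights $w_i=e^{-tp_i}$ show that $L_n\ge t\delta+\sum_ie^{-tp_i}$. By Lemma \ref{lem4}(ii), outside a negligible event,
$$
\sum_iv_iY_i\le t\sum_ip_iv_i+\sum_i(Y_i-tp_i)_+\le2L_n+2u_n.
$$
So (\ref{zy}) and (\ref{budget}) give $\Gamma\le C_\eta(L_n+u_n)$ outside a negligible event. Weights $w_i$ admissible for $L_n$ satisfy $\sum_iw_i\le4U_n$. By Jensen's inequality $L_n\le mh(4U_n/m)=o(m)$, and therefore $\Gamma=o_e(m)$.

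It remains to check the assumptions of Lemma \ref{lem3} for $\zeta_k(i)=\kappa_k(i)\xi_k(i)/\sqrt{\lambda_i}$. Clearly $|\zeta_k|^2\le2/\lambda$. We have $\operatorname{tr}\Sigma_k=\sum_i\kappa_k(i)q_k(i)(1-q_k(i))/\lambda_i$ and $q_k(i)^2\le2f_i^2+2\rho_k(i)$, so
$$
\max_k|A_k-km/n|\le|J|+3\sum_iv_i+2\le C_\eta(U_n+1)=o(a_n).
$$
Furthermore, $Z_{k-1}^{\top}\Sigma_kZ_{k-1}-|Z_{k-1}|^2/n=P_k-Q_k^2$, where
\begin{align*}
P_k&=\sum_i\Big(\frac{\kappa_k(i)\rho_k(i)}{\lambda_i}-\frac{1-\kappa_k(i)}n\Big)Z_{k-1}(i)^2,\\
Q_k&=\frac1n\sum_iM_{k-1}^\kappa(i)-\frac1n\sum_i(1-\kappa_k(i))\sqrt{\lambda_i}Z_{k-1}(i)+\sum_i\frac{\kappa_k(i)\rho_k(i)}{\sqrt{\lambda_i}}Z_{k-1}(i).
\end{align*}
Since $v_i\ge\eta$ on $J$, we get $\sum_k|P_k|\le(1+1/\eta)\Gamma$. The martingale $\sum_iM_k^\kappa(i)$ has increments bounded by one. By Lemma \ref{lem1}, its absolute value stays below $2\sqrt{nu_n}$ outside a negligible event. To the other two sums in $Q_k$ we apply the Cauchy--Schwarz inequality, with $\sum_i\lambda_i\le n$ and $\sum_i\rho_k(i)\le1$. Outside a negligible event this yields
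$$
\sum_kQ_k^2\le3(4u_n+\Gamma/\eta+\Gamma).
$$
Hence $D=o_e(m)$, and Lemma \ref{lem3} applies.
\end{proof}

The last lemma supplies the schemes which break the MDP. The first feeds the cells that fit unusually badly, and so enlarges their denominators. The second feeds cells that fit well, and keeps feeding very small cells until they fit badly.

\begin{lem}\label{lem6}
There are absolute constants $c,C>0$ such that, for large $n$, one $\delta$-adaptive scheme satisfies
$$
\ee\chi_n^2\le m-cL_n+C\log n,
$$
and another satisfies
$$
\ee\chi_n^2\ge m+cU_n-C\log n.
$$
\end{lem}

\begin{proof}
We may assume $\delta>0$. Let $I=\{i\ne1:p_i\le1/8\}$, which omits at most eight cells. We prescribe $\rho_k(i)$ for $i\in I$, give the rest of the mass $\delta$ to cell $1$, and give nothing to the other cells. Put $n_1=\lfloor n/2\rfloor$ and $\omega_i=M_{n_1}(i)/\sqrt{n_1f_i}$.

Suppose that $\rho_k(i)=0$ for $k\le n_1$, and that $q_k(i)$ equals one $\FF_{n_1}$-measurable value $q$ for $k>n_1$. Then $T_n(i)$ is $\FF_{n_1}$-measurable and
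$$
\ee\Big(\frac{M_n(i)^2}{T_n(i)}\Big|\FF_{n_1}\Big)=1+\frac{n_1}n\,\frac{\omega_i^2-1}{1+d_i}-\frac{(n-n_1)q^2}{T_n(i)}.
$$
Since $\ee\omega_i^2=1-f_i$, we obtain
\beq\label{two}
\ee\frac{M_n(i)^2}{T_n(i)}=1-\frac{n_1}n\,\ee\Big(\frac{d_i}{1+d_i}(\omega_i^2-1)\Big)-\epsilon_i,\qquad0\le\epsilon_i\le f_i+\ee q_n(i).
\deq
The errors $\epsilon_i$ sum to at most $2$.

\emph{The first scheme.} Let $(w_i)$ attain $L_n$, and put $I'=\{i\in I:w_i\ge1/m,\ p_i\le\delta\}$. The cells with $w_i<1/m$ have total weight at most one, and so do those with $p_i>\delta$. By Jensen's inequality each of these two groups contributes at most $\log(em)$ to $L_n$. Hence
$$
\sum_{i\in I'}h(w_i)\ge L_n-C\log n.
$$
Set $\rho_k(i)=0$ for $i\in I$ and $k\le n_1$. For $i\in I'$ let $z_i^2=2+\frac12\log(1/w_i)$, which is at most $n_1f_i$. By Lemma \ref{lem2} and the bound $1-\Phi(y)\ge ce^{-3y^2/5}$ for $y\ge0$, there is an absolute constant $c_0\in(0,1]$ with $\pp(\omega_i\ge z_i)\ge c_0w_i$. Intersecting with independent coin tosses, we get events $B_i\subset\{\omega_i\ge z_i\}$ with $\pp(B_i)=c_0w_i$. For $k>n_1$ put
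$$
\rho_k(i)=f_i\,\ii_{B_i}\,\frac\delta{\delta+\Theta}\quad(i\in I'),\qquad\Theta=\sum_{j\in I'}p_j\ii_{B_j},
$$
and $\rho_k(i)=0$ for $i\in I\setminus I'$. The total is at most $\delta$.

Multinomial counts are negatively associated \cite{JP}, so $\pp(B_j|B_i)\le\pp(B_j)$ for $j\ne i$. Hence $\ee(\Theta|B_i)\le p_i+\delta\le2\delta$, and Jensen's inequality gives $\ee(d_i|B_i)\ge1/6$. As $d_i\le1$, and $d_i=0$ outside $B_i$,
$$
\ee\Big(\frac{d_i}{1+d_i}(\omega_i^2-1)\Big)\ge\frac{c_0w_i}{12}(z_i^2-1)\ge\frac{c_0}{24}h(w_i).
$$
For cell $1$, conditioning on $\FF_{n_1}$ gives
$$
\ee\frac{M_n(1)^2}{T_n(1)}\le\frac{\ee M_{n_1}(1)^2}{n_1(f_1+\delta)}+1\le2.
$$
Summing (\ref{two}) over $i\ne1$ proves the first claim.

\emph{The second scheme.} Let $(x_i)$ attain $U_n$. Since $x_i\le1/p_{min}\le n$, we have $\sum_{i\in I}g(x_i)\ge U_n-C\log n$. Each cell $i\in I$ will receive $\rho_k(i)\le f_ix_i/4$, according to a rule which depends only on its own past counts. The total is then at most $\delta$, and $q_k(i)\le1/4$. Let $x_*$ be a large absolute constant.

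If $x_i\le x_*$, set $\rho_k(i)=0$ for $k\le n_1$, and
$$
\rho_k(i)=\tfrac14f_i(x_i\wedge1)\,\ii\{|\omega_i|\le1/2\}\quad\text{for }k>n_1.
$$
By the Berry--Esseen theorem, $\pp(|\omega_i|\le1/2)\ge1/4$. So (\ref{two}) gives
$$
\ee\big(M_n(i)^2/T_n(i)\big)\ge1+c'(x_i\wedge1)-\epsilon_i\ge1+cg(x_i)-\epsilon_i.
$$

If $x_i>x_*$, put $q=f_i(1+x_i/4)$ and $k_j=2^j\lceil\lambda_i/q\rceil$. Let $\nu$ be the largest index with $k_\nu\le n$. Then $\log_2x_i-4\le\nu\le\log_2n$. Put $z=\frac12\sqrt{\log\nu}$. Keep $q_k(i)=q$ up to the first time $\sigma\in\{k_0,\dots,k_\nu\}$ with
$$
M_\sigma(i)^2\ge z^2\sigma q/8,
$$
and set $\rho_k(i)=0$ afterwards. To bound the probability that $\sigma$ exists, we may treat the indicators of cell $i$ as i.i.d. with mean $q$. The $\nu$ increments $M_{k_{j+1}}(i)-M_{k_j}(i)$ are then independent. We have $k_jq\ge\lambda\ge z^2$. So by Lemma \ref{lem2}, if $x_*$ is large, each increment is at least $z\sqrt{k_jq}$ with probability at least $1/\nu$. When this happens, the stopping condition holds at $k_j$ or at $k_{j+1}$. Thus $\sigma$ exists with probability at least $1/2$.

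On this event $T_n(i)=\sigma q+(n-\sigma)f_i\le2\sigma q$ is $\FF_\sigma$-measurable, and $\ee(M_n(i)^2|\FF_\sigma)\ge M_\sigma(i)^2$. Therefore, for large $x_*$,
$$
\ee\big(M_n(i)^2/T_n(i)\big)\ge z^2/32\ge1+cg(x_i).
$$
Summing over $i\in I$ proves the second claim.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm1}}]
If (a) holds, Lemma \ref{lem5} gives $S_n=S_n^0+o_e(1)$, which proves (b).

For the other implications, note that $0\le\chi_n^2\le2n^2$, and that $e^{-\ve b^2}=o(n^{-2})$ for every $\ve>0$. Hence (b) gives $\ee\chi_n^2=m+o(a_n)$, and (c) follows.

Assume (c). For the same reason, every sequence of schemes satisfies
\beq\label{mad}
\ee|\chi_n^2-\ee\chi_n^2|=2\,\ee(\chi_n^2-\ee\chi_n^2)_+=o(a_n).
\deq
The i.i.d. scheme has mean $m-1$. By Lemma \ref{lem6}, there is a scheme whose mean $\mu$ satisfies $|\mu-(m-1)|\ge c\max(L_n,U_n)-C\log n$. Choose between these two schemes by tossing a fair coin at time $0$. The result is a $\delta$-adaptive scheme, and conditioning on the coin gives
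$$
\ee|\chi_n^2-\ee\chi_n^2|\ge|\mu-(m-1)|/2.
$$
Since $\log n=o(a_n)$, (\ref{mad}) implies (a).
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm2}}]
Sufficiency follows from the right inequality in (\ref{sand}). Conversely, the bound in the theorem and $\chi_n^2\le2n^2$ give $\ee(\chi_n^2-m)_+=o(a_n)$. For the second scheme of Lemma \ref{lem6}, this forces $U_n=o(a_n)$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm3}}]
Put $K=\delta/p_{min}$ and $\ell=\log(m/b^2)\to\infty$. By assumption $K\ell/2\sim\theta a_n$. Hence $U_n\le K=o(a_n)$, $\delta\le K/m\to0$ and $\log(m/K)\sim\ell/2$. In particular, Lemma \ref{lem5} applies. Fix an integer $s\ge2$ and put $k_j=\lfloor jn/s\rfloor$.

Apply parts (i) and (iii) of Lemma \ref{lem4} to the switches $\kappa_k(i)\ii\{k>k_j\}$, with $V=2\lambda_i$. For $\FF_{k_j}$-measurable $\beta_i\in[0,1]$ we obtain, outside a negligible event,
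\beq\label{fut}
\sum_i\beta_i\big(Z_n(i)-Z_{k_j}(i)\big)^2\le C_\eta\Big(u_n+\sum_i\beta_i\Big).
\deq

Firstly, we show that no scheme lowers the statistic by more than $(\theta+o(1))a_n$. Put
$$
v_{ij}=\min(\Delta_{k_j}(i),1)-\min(\Delta_{k_{j-1}}(i),1),\qquad1\le j\le s.
$$
These weights are $\FF_{k_j}$-measurable. They satisfy $\sum_jv_{ij}=v_i$ and
$$
\sum_iv_{ij}\le(k_j-k_{j-1})\delta/\lambda=(1+o(1))K/s.
$$
Since $Z_n(i)^2\le(1+\eta)Z_{k_j}(i)^2+(1+1/\eta)(Z_n(i)-Z_{k_j}(i))^2$, it follows from (\ref{fut}) and (\ref{zy}) that
$$
W\le\frac{2(1+\eta)}{1-4\eta}\sum_{j=1}^s\Big(\frac js+\eta\Big)\sum_iv_{ij}Y_i+o_e(a_n).
$$
By Lemma \ref{lem4}(ii) with $y_i=\log(m/K)$, outside a negligible event,
$$
\sum_iv_{ij}Y_i\le\log\frac mK\sum_iv_{ij}+2K+2u_n\le(1+o(1))\frac{\theta a_n}s.
$$
Therefore
$$
\frac W{a_n}\le\frac{1+\eta}{1-4\eta}\Big(1+\frac1s+2\eta\Big)\theta+o_e(1).
$$
Given $\ve>0$, take $\eta$ small and $s$ large. By (\ref{sand}), every sequence of schemes satisfies $S_n\ge S_n^0-\theta-\ve$ outside a negligible event. Apply this to a nearly extremal scheme for each $n$, use the MDP for $S_n^0$, and let $\ve\to0$. We get
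\begin{align*}
\liminf_{n\to\infty}b^{-2}\log\inf\pp(S_n>r)&\ge-(r+\theta)^2/2,\\
\limsup_{n\to\infty}b^{-2}\log\sup\pp(S_n<-r)&\le-(r-\theta)_+^2/2.
\end{align*}

Secondly, we construct schemes which approach these bounds. Fix $\ve\in(0,1/2)$. By (\ref{reg}), there are disjoint sets $I_1,\dots,I_{s-1}$ of cells with $p_i\le(1+\ve)p_{min}$, each of size at least $c_1m$ and of total size at most $m/2$. Here $c_1=c_1(\ve,s)>0$. Their total probability is at most $3/4$. Let $N=\lceil a_n\rceil$, and distribute the mass $\delta$ as follows.
\begin{itemize}
\item For $k\le k_1$, spread it over the cells outside $\bigcup_jI_j$, in proportion to $p_i$.
\item At time $k_j$, $1\le j<s$, let $B_j$ consist of the $N$ cells of $I_j$ with the largest values of $M_{k_j}(i)/\sqrt{k_jf_i}$. For $k_j<k\le k_{j+1}$, give $\delta/N$ to each of them.
\end{itemize}
Then $\rho_k(i)/p_i\le\max(4\delta,K/N)\to0$. Hence $\max_id_i\to0$, the set $J$ is empty, and
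\beq\label{exact}
\chi_n^2=|Z_n|^2-\sum_i\frac{d_i}{1+d_i}Z_n(i)^2,\qquad d_i\ge\frac{(1-o(1))K}{(1+\ve)sN}\quad\text{for }i\in B_j.
\deq

Put $z^2=(1-\ve)\ell$, which is at most $\log n=o(\lambda)$. Up to time $k_j$ the cells of $I_j$ have the constant probabilities $f_i\le2/m$, so their counts are part of a multinomial vector. By Lemma \ref{lem2}, the number $\nu_j$ of cells in $I_j$ with $M_{k_j}(i)\ge z\sqrt{k_jf_i}$ satisfies
$$
\ee\nu_j\ge c_1m\,e^{-(1+o(1))z^2/2}=c_1b\sqrt m\,(m/b^2)^{\ve/2-o(1)}\gg N.
$$
By negative association \cite{JP},
$$
\pp(\nu_j<N)\le e^N\ee e^{-\nu_j}\le\exp(N-\ee\nu_j/2),
$$
so this event is negligible. Outside it, $Z_{k_j}(i)^2\ge z^2k_j/n$ for all $i\in B_j$. By (\ref{fut}), outside another negligible event, $\sum_{i\in B_j}(Z_n(i)-Z_{k_j}(i))^2\le CN$. Since $z\to\infty$, the triangle inequality gives
$$
\sum_{i\in B_j}Z_n(i)^2\ge(1-o(1))Nz^2j/s.
$$
We substitute this into (\ref{exact}), and use $\sum_{j<s}j/s^2=(s-1)/(2s)$ and $K\ell/2\sim\theta a_n$. Outside a negligible event,
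$$
S_n\le S_n^0-(1-o(1))\,\frac{1-\ve}{1+\ve}\,\frac{s-1}s\,\theta.
$$
The MDP for $S_n^0$ now gives the two reverse inequalities, on letting $\ve\to0$ and $s\to\infty$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm4}}]
The vector $(\xi_k(i)/\sqrt{q_k(i)})_i$ is orthogonal to $\sqrt{q_k}$. Its squared norm is $1/q_k(X_k)-1$, and its conditional covariance matrix is $\mathrm{Id}-\sqrt{q_k}\sqrt{q_k}^{\top}$. Let $\zeta_k$ be its image under the predictable map $n^{-1/2}H_k$. Then
$$
|\zeta_k|^2\le\frac1{n\pi_n},\qquad\zeta_k^{\top}\mathbf e=0,\qquad\Sigma_k=\frac1n(\mathrm{Id}-\mathbf e\mathbf e^{\top}).
$$
In the notation of Lemma \ref{lem3}, we have $|Z_n|^2=\widetilde\chi_n^2$, $A_k=k(m-1)/n$ and $D=0$. The lemma applies with $\lambda=n\pi_n$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Pearson} K. Pearson, On the criterion that a given system of deviations from the probable in the case of a correlated system of variables is such that it can be reasonably supposed to have arisen from random sampling. \emph{Philos. Mag.} 50 (1900), 157--175.
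\end{thebibliography}

\end{document}
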